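\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\sT}{s_{T,k}}
\newcommand{\sN}{s_{N,k}}
\newcommand{\half}{\tfrac12}
\newcommand{\algobox}[2]{\begin{center}\fbox{\parbox{0.95\textwidth}{\textbf{#1}\par #2}}\end{center}}

\title{An accelerated component-wise objective-function-free algorithm\\
for smooth constrained optimization in the maximum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm is described for nonconvex optimization over a polyhedron with additional nonlinear equality constraints. It uses neither objective values nor second derivatives. Criticality is measured by the decrease of the linearized problem in the unit cube, and smoothness is measured in the maximum norm. We assume a bounded objective gradient, bounded and Lipschitz Hessians, uniformly nondegenerate nonlinear constraints and a nearly feasible starting point. Accuracy $\epsilon$ is then reached with $\calO(\sqrt{\log n}\,\epsilon^{-7/4})$ gradient evaluations, with no other dependence on the number $n$ of variables and none on the number of constraints. To our knowledge, earlier bounds in this geometry were either of order $\epsilon^{-2}$ or polynomial in $n$, even without constraints. Unbiased gradient noise of level $\sigma$, absolute or relative, adds $\calO(\sigma^2\log n\,\epsilon^{-7/2})$ evaluations for a guarantee in expectation. The proof shows that component-wise AdaGrad weights learn a local diagonal metric whose existence follows from Grothendieck's theorem. With exact gradients, the result extends to every polyhedral norm, at a cost logarithmic in the number of facets. By contrast, methods whose steps lie in the span of past gradients may need of order $n^{1/4}$ iterations to reach a fixed accuracy.
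\end{abstract}

\section{Introduction}

Algorithms for constrained optimization often measure criticality by the optimal value of a linear program. This paper studies how fast such a measure can be reduced for the problem
\begin{equation}\label{problem}
\min_{x\in\calX} f(x)\quad\mbox{subject to}\quad c(x)=0,
\end{equation}
where $\calX\subseteq\R^n$ is a nonempty polyhedron and the smooth functions $f$ and $c$, with values in $\R$ and $\R^m$, may be nonconvex. Nonlinear inequalities are covered by slack variables, and $m=0$ is allowed. With $g=\nabla f$ and $J$ the Jacobian of $c$, the measure is
\begin{equation}\label{chi}
\chi(x)=\max\big\{-g(x)^Td \;\big|\; J(x)d=0,\;\; x+d\in\calX,\;\; \|d\|_\infty\le1\big\}.
\end{equation}
It equals $\|g(x)\|_1$ in the absence of constraints.

Bellavia, Gratton, Morini and Toint \cite{ADIC} proposed ADIC, an objective-function-free (OFFO) algorithm for \eqref{problem} with $\calX$ the positive orthant. It achieves $\chi(x)+\|c(x)\|_2\le\epsilon$ in $\calO(\epsilon^{-2})$ iterations, with constants that depend on $n$ through the equivalence of norms. Its stepsize is the scalar one of AdaGrad-norm. Among the questions left open in \cite{ADIC} are a component-wise version in the spirit of AdaGrad \cite{DHS}, an analysis with noisy gradients, and the use of second derivatives. The first question raises another: can component-wise weights do better than the linear programming steps of ADIC, which already fit the geometry of \eqref{chi}?

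With Lipschitz gradients alone, the order $\epsilon^{-2}$ cannot be improved \cite{LB1}. With Lipschitz Hessians, the Euclidean norm of the gradient of an unconstrained problem can be reduced below $\epsilon$ in $\calO(\epsilon^{-7/4})$ gradient evaluations \cite{Guilty,LiLin}, but transferring this bound to \eqref{chi} by norm equivalence costs a factor $n^{7/8}$. Two facts suggest that acceleration might be out of reach here. Smooth convex minimization on the cube cannot be accelerated in high dimension when smoothness is measured in the maximum norm \cite{GN}. Moreover, in a proximal-oracle model different from ours, constraints restore the $\epsilon^{-2}$ barrier for deterministic first-order methods despite higher-order smoothness \cite{Barrier}.

We show that acceleration is nevertheless possible. Our assumptions are listed in Section~\ref{sec3}. The main ones are that the Hessians are bounded and Lipschitz in the maximum norm, that the nonlinear constraints satisfy a uniform linear independence condition, and that the starting point is nearly feasible. Nothing is required of the linear constraints defining $\calX$. We obtain the following results.
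\begin{itemize}
\item A component-wise OFFO method reaches accuracy $\epsilon$, in expectation, with
\[
\calO\big(\sqrt{\log n}\;\epsilon^{-7/4}+\sigma^2\log n\;\epsilon^{-7/2}\big)
\]
evaluations of the objective's gradient and of products $J(x)^T\lambda$, where $\sigma$ is the noise level. Only $\calO(\epsilon^{-3/2})$ constraint values and full Jacobians are needed (Theorem~\ref{main} and Corollary~\ref{count}). The noise model includes the relative Gaussian noise of the experiments in \cite{ADIC}.
\item With exact gradients, the cube may be replaced by any centrally symmetric polytope with $2n$ facets, and the bound becomes $\calO(\log n\,\epsilon^{-7/4})$ (Theorem~\ref{poly}).
\item With exact gradients and Hessians, $\calO(\epsilon^{-3/2})$ iterations suffice, and each solves only three linear programs.
\item Methods whose steps lie in the span of past gradients may need of order $n^{1/4}$ iterations, even on convex quadratics and for a fixed accuracy (Theorem~\ref{span}).
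\end{itemize}
The main idea is the following. A Hessian that is bounded in the maximum norm is, by Grothendieck's theorem, dominated by a diagonal matrix of bounded trace. This matrix is unknown and changes from point to point. However, it remains adequate over distances of order $\sqrt\epsilon$, which is all that nonconvex acceleration requires, and AdaGrad weights learn it at a cost logarithmic in $n$.

Several other ingredients come from earlier work. The generation of steps by an online learner, and the resulting Euclidean exponents $7/4$ and $7/2$, follow Cutkosky, Mehta and Orabona \cite{CMO}. See \cite{PJM} for a refinement with extrapolated gradients and \cite{BK} for constrained nonsmooth problems. Averaging a learner's decisions in Frank--Wolfe fashion is related to \cite{AW}. Our learner is the prox-method of \cite{Nem}, with weights driven by the movement of the iterates as in \cite{BL,ENV}. Minimizing a Lagrangian on linearized constraints goes back to \cite{Rob}.

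Diagonal adaptive methods are known to accelerate convex minimization when a \emph{single} diagonal matrix dominates all Hessians \cite{ENV,Xie}. That condition is much stronger than ours (see Section~\ref{comments}). Under smoothness in a general norm, Frank--Wolfe steps give the order $\epsilon^{-2}$ for convex feasible sets \cite{LJ}. The order $\epsilon^{-3/2}$ with Hessians and convex constraints is due to \cite{CGT}, where nonconvex cubic models are minimized. OFFO methods related to ADIC are studied in \cite{GT1} for equality constraints and in \cite{GT2} for stochastic objectives.

Section~\ref{sec2} presents the FADIC (Fast ADIC) class of algorithms and Section~\ref{sec3} its complexity analysis. Section~\ref{sec4} discusses lower bounds, and Section~\ref{sec5} concludes.

\medskip\noindent
\textbf{Notations:} On $\R^n$, $\|\cdot\|$ is the \emph{maximum} norm. The space $\R^m$ carries an arbitrary norm $|\cdot|$, with dual norm $|\cdot|_*$. For $w\ge0$ we write $\|d\|_w^2=\sum_iw_id_i^2$, and $1/w$ is taken component-wise. A probability vector is a nonnegative vector whose entries sum to one. We set $\nu=1+\log n$ and $\log_+=\max[\log,0]$.

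\section{The FADIC class of algorithms}\label{sec2}

Let $g_k$, $c_k$ and $J_k$ be the values of $g$, $c$ and $J$ at the iterate $x_k\in\calX$, and define
\[
\calD(x)=\{d\mid x+d\in\calX,\ \|d\|\le1\},\qquad \calD_k=\calD(x_k),\qquad
\calP_k=\{d\in\calD_k\mid J_kd=0\}.
\]
These sets are polytopes containing the origin. Each iteration computes a multiplier $\lambda_k$, takes a tangential step on the Lagrangian
\[
\ell_k(s)=f(x_k+s)+\lambda_k^Tc(x_k+s),
\]
and corrects the constraint violation by a normal step. The tangential phase also returns a second point $\bar x_k$, at which criticality is guaranteed.

\algobox{Algorithm 2.1: FADIC}{
\begin{description}
\item[Step 0: Initialization.] Choose $x_0\in\calX$, integers $I_k\ge1$ and radii $r_k\in(0,\half]$ such that $\half r_k\le r_{k+1}\le r_k$. Set $k=0$.
\item[Step 1: Multiplier.] Evaluate $J_k$ and the mean $\tilde g_k$ of $I_k$ gradient samples at $x_k$. By linear programming duality, find $\lambda_k$ such that
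\begin{equation}\label{mult}
\min_{d\in\calD_k}(\tilde g_k+J_k^T\lambda_k)^Td=\min_{d\in\calP_k}\tilde g_k^Td .
\end{equation}
\item[Step 2: Tangential step.] Compute $\sT$ and $\bar s_k$ in $r_k\calP_k$ as in Section~\ref{ss:cw} or~\ref{ss:lp}, and set $\bar x_k=x_k+\bar s_k$.
\item[Step 3: Normal step.] Evaluate $c(x_k+\sT)$ and let $(\sN,\tau_k)$ solve the linear program
\begin{equation}\label{normal}
\min_{s,\ \tau\ge0}\ \tau\quad\mbox{subject to}\quad J_ks=-c(x_k+\sT),\quad \pm s\in\tau\calD_k .
\end{equation}
\item[Step 4: Loop.] Set $x_{k+1}=x_k+\sT+\sN$ and return to Step~1 with $k+1$ in place of $k$.
\end{description}}

\noindent
Steps 1 and 3 are void when $m=0$. Define
\begin{equation}\label{omega}
\Lambda_k=1+|\lambda_k|_*,\qquad
\omega_k=\max_{u\in\calP_k}\nabla\ell_k(\bar s_k)^T(\bar s_k-u)\ \ge0,
\end{equation}
and let $\E_k$ be the expectation conditional on the past up to and including Step~1 of iteration $k$. The analysis uses a single property of Step~2, namely that
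\begin{equation}\label{Tdescent}
\E_k\big[\ell_k(\sT)-\ell_k(0)+r_k\omega_k\big]\le\kappa_T\Lambda_k^2r_k^3
\end{equation}
for some constant $\kappa_T$. A linear programming step of length $r_k$, with $\bar s_k=0$, only achieves an error of order $r_k^2$. We now give two ways of obtaining the third power.

\subsection{FADIC-CW: a component-wise first-order variant}\label{ss:cw}

A sample of $\nabla\ell_k(s)$ means a sample of $g(x_k+s)$ added to the exact product $J(x_k+s)^T\lambda_k$.

\algobox{Algorithm 2.2: Step 2 of FADIC-CW}{
Set $\alpha=r_k/I_k$, $s_0=z_0=0$ and $w_{0,i}=I_kr_k^2/n$ for all $i$. For $t=0,\ldots,I_k-1$:
\begin{enumerate}
\item Draw a sample $\hat h_t$ of $\nabla\ell_k$ at $\hat s_{t+1/2}=s_t+\half\alpha(z_t-s_t)$ and set
\[
y_t=\arg\min_{y\in\calP_k}\ \hat h_t^Ty+\half\|y-z_t\|_{w_t}^2 .
\]
\item Draw a sample $h_t$ of $\nabla\ell_k$ at $s_{t+1/2}=s_t+\half\alpha(y_t-s_t)$ and set
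\[
z_{t+1}=\arg\min_{z\in\calP_k}\ h_t^Tz+\half\|z-z_t\|_{w_t}^2 .
\]
\item Set $s_{t+1}=s_t+\alpha(y_t-s_t)$ and, for all $i$,
\begin{equation}\label{weights}
\mu_{t,i}=(y_t-z_t)_i^2+(y_t-z_{t+1})_i^2,\qquad
w_{t+1,i}^2=w_{t,i}^2+\tfrac14w_{t,i}^2\,\mu_{t,i}.
\end{equation}
\end{enumerate}
Return $\sT=s_{I_k}$ and $\bar s_k=I_k^{-1}\sum_ts_{t+1/2}$.}

\noindent
By induction, $s_t\in t\alpha\calP_k$. Hence $\sT$, $\bar s_k$ and all sampling points lie in $r_k\calP_k$. The vector with entries $w_{t,i}(z_t-y_t)_i$ is a projected gradient, so \eqref{weights} is an AdaGrad accumulation. Both subproblems are diagonally weighted projections onto $\calP_k$.

\subsection{FADIC-LP: a second-order variant based on linear optimization}\label{ss:lp}

Suppose that $g_k$ and $H_k=\nabla^2\ell_k(0)$ are available exactly, and take $I_k=1$. Let $(y_*,z_*)$ be a saddle point of
\begin{equation}\label{game}
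\min_{y\in\calP_k}\max_{z\in\calP_k}\ \Phi(y,z),\qquad \Phi(y,z)=g_k^T(y-r_kz)+r_kz^TH_ky,
\end{equation}
and set $\sT=r_ky_*$ and $\bar s_k=r_kz_*$. Dualizing the inner maximization turns \eqref{game} into one linear program, whatever the inertia of $H_k$.

\subsection{Comments}\label{comments}

\begin{enumerate}
\item Neither variant evaluates $f$. An iteration of FADIC-CW uses $3I_k$ gradient samples, $2I_k$ products $J(x)^T\lambda_k$, one full Jacobian and one value of $c$. Subproblems are solved exactly, and their arithmetic cost is not counted.
\item The weights are reset at each outer iteration, because no global diagonal metric need exist. Let $\psi$ be smooth and supported in $(-\half,\half)$, with $\psi(0)=1$, and let $f(x)=\sum_{i=2}^n\psi(x_1-i)\cos x_i$. The derivatives of $f$ are bounded in the maximum norm independently of $n$. Yet a diagonal matrix dominating all its Hessians has trace at least $n-1$.
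\item The two signs in \eqref{normal} keep the normal step small in variables that are close to a bound. Its first-order effect on the Lagrangian is therefore small as well.
\end{enumerate}

\section{Worst-case complexity analysis}\label{sec3}

We use the following assumptions, in which $x,y\in\calX$ and $d,e\in\R^n$ are arbitrary.
\begin{description}
\item[AS.0:] $f$ and $c$ are twice continuously differentiable on an open set containing $\calX$.
\item[AS.1:] $f(x)\ge\flow$.
\item[AS.2:] $|g(x)^Td|\le\kappa_g\|d\|$.
\item[AS.3:] For $F=f$ and $F=c$, $\;|\nabla^2F(x)[d,e]|\le L\|d\|\,\|e\|$, where $L\ge1$.
\item[AS.4:] For $F=f$ and $F=c$, $\;|(\nabla^2F(x)-\nabla^2F(y))[d,e]|\le M\|x-y\|\,\|d\|\,\|e\|$.
\item[AS.5:] There is a $\xi\in(0,1]$ such that, whenever $|c(x)|\le\xi$ and $v\in\R^m$ satisfies $|v|\le\xi$, the system $J(x)s=v$ has a solution with $\pm s\in\calD(x)$.
\item[AS.6:] A gradient sample at $x$ equals $g(x)+\zeta$ where, conditionally on all that precedes it,
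\[
\E[\zeta]=0\quad\mbox{and}\quad \E[\zeta_i^2]^{1/2}\le\sigma_i+\rho\,|g_i(x)|\quad(i=1,\ldots,n),
\]
with $\sigma_i\ge0$ and $\rho\in[0,1]$. The noise level is $\sigma=\rho+\sum_i\sigma_i$.
\end{description}
AS.5 is void when $m=0$. By compactness, it holds for some $\xi$ when $\calX$ is bounded and the linear independence constraint qualification holds at every feasible point. Neither AS.4 nor AS.5 is assumed in \cite{ADIC}. Assumption AS.2 is not used when $m=0$ and $\sigma=0$.

In the lemmas and proofs below, the constants in $\calO(\cdot)$ depend only on $\kappa_g$, $L$, $M$ and $\xi$. We set
\[
\kappa_N=\frac{1+L/2}{\xi},\qquad r_{\max}=\frac1{8L\kappa_N},
\]
and require that
\begin{equation}\label{start}
r_0\le r_{\max}\quad\mbox{and}\quad |c(x_0)|\le r_0^3 .
\end{equation}
Finding such an $x_0$ involves no information on $f$, and we do not count its cost. Under the assumptions of \cite{ADIC}, the normal steps of that paper reduce the violation at a linear rate and may serve this purpose.

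All lemmas of this section assume AS.0--AS.6 and \eqref{start}. Within one iteration we drop the index $k$ from $r_k$, $I_k$, $\ell_k$, $\Lambda_k$, $\omega_k$ and $\bar s_k$. Note that $\ell$ satisfies AS.3 and AS.4 with constants $\Lambda L$ and $\Lambda M$.

\subsection{Effect of the normal steps}

Define
\[
\gamma_k=\max_{d\in\calD_k}\big(-\nabla\ell_k(0)^Td\big)\ge0
\quad\mbox{and}\quad \delta_k=\|\tilde g_k-g_k\|_1 .
\]

\begin{lemma}\label{lem:normal}
The algorithm is well defined. For all $k$, we have $x_k\in\calX$, $|c_k|\le r_k^2\le\xi$,
\begin{equation}\label{feas}
|c_k|+|c_{k+1}|=\calO(r_k^3),\qquad |c(\bar x_k)|=\calO(r_k^2),
\end{equation}
and
\begin{equation}\label{Neffect}
\ell_k(\sT+\sN)-\ell_k(\sT)\le\kappa_Nr_k^2\,(\gamma_k+2\Lambda_kLr_k).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $x_k\in\calX$ and $|c_k|\le r^2$, as is the case for $k=0$. For $s\in r\calP_k$ we have $J_ks=0$, so $|c(x_k+s)|\le(1+L/2)r^2$. This bounds $|c(\bar x_k)|$. With AS.5, it also shows that \eqref{normal} is feasible and that $\tau_k\le\kappa_Nr^2\le r$. Thus $\sT+\sN\in(r+\tau_k)\calD_k\subseteq\calD_k$, and $x_{k+1}\in\calX$. Moreover,
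\[
c_{k+1}=\int_0^1\big(J(x_k+\sT+\theta\sN)-J_k\big)\sN\,d\theta,
\]
so that $|c_{k+1}|\le2Lr\tau_k\le2L\kappa_Nr^3\le r^2/4\le r_{k+1}^2$. This completes the induction. It also gives \eqref{feas}, in view of \eqref{start} and $r_{k-1}\le2r_k$.

Finally, $-\sN\in\tau_k\calD_k$ implies $\nabla\ell(0)^T\sN\le\tau_k\gamma_k$. Along the normal step, the derivative of $\ell$ in the direction $\sN$ differs from $\nabla\ell(0)^T\sN$ by at most $2\Lambda Lr\tau_k$. This proves \eqref{Neffect}.
\end{proof}

We next show that $\omega_k$ controls both $\gamma_k$ and the true criticality measure at $\bar x_k$.

\begin{lemma}\label{lem:measures}
For all $k$, we have $\Lambda_k\le1+2(\kappa_g+\delta_k)/\xi$,
\begin{equation}\label{measures}
\gamma_k\le2\omega_k+2\delta_k+\Lambda_kLr_k
\quad\mbox{and}\quad
\chi(\bar x_k)\le3\omega_k+\delta_k+\calO(\Lambda_kr_k^2).
\end{equation}
\end{lemma}

\begin{proof}
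Let $-\tilde\chi$ be the common value in \eqref{mult}. Then $\tilde\chi\le\chi(x_k)+\delta_k\le\kappa_g+\delta_k$ and $\gamma_k\le\tilde\chi+\delta_k$. By AS.5, some $e\in\calD_k$ satisfies $\lambda_k^TJ_ke=-\xi|\lambda_k|_*$. Hence $\xi|\lambda_k|_*\le\tilde\chi+\tilde g_k^Te\le2(\kappa_g+\delta_k)$.

Let $q=\nabla\ell(\bar s)$, so that
\begin{equation}\label{qclose}
|(q-\nabla\ell(0))^Td|\le\Lambda Lr\quad\mbox{for all } d\in\calD_k .
\end{equation}
If $d_*\in\calP_k$ achieves $\chi(x_k)$, then $\bar s+(1-r)d_*\in\calP_k$, and therefore $\omega\ge(1-r)(\chi(x_k)-\Lambda Lr)$. Thus $\chi(x_k)\le2\omega+\Lambda Lr$, which gives the first part of \eqref{measures}.

Now let $d$ achieve $\chi(\bar x_k)$. Since $J(\bar x_k)d=0$, we have $q^Td=-\chi(\bar x_k)$ and $|J_kd|\le Lr=\theta\xi$, where $\theta=Lr/\xi\le1/12$. By AS.5, there is an $e$ with $\pm e\in\calD_k$ and $\theta J_ke=-J_kd$. The point
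\[
u=\frac{2(\bar s+\half d)+\theta e}{2+\theta}
\]
is a convex combination of points of $\calD_k$ and satisfies $J_ku=0$. Hence $u\in\calP_k$ and
\[
(2+\theta)\,\omega\ \ge\ \chi(\bar x_k)+\theta q^T\bar s+\theta q^T(-e)\ \ge\ \chi(\bar x_k)-2\theta(\gamma_k+\Lambda Lr),
\]
where we applied \eqref{qclose} to $\bar s$ and $-e$. Substituting the bound on $\gamma_k$ gives
$\chi(\bar x_k)\le(2+5\theta)\omega+4\theta(\delta_k+\Lambda Lr)$, which implies the second part.
\end{proof}

\subsection{Descent at tangential steps}

We now verify \eqref{Tdescent}, beginning with the simpler variant.

\begin{lemma}\label{lem:lp}
FADIC-LP satisfies \eqref{Tdescent} with $\kappa_T=\calO(1)$.
\end{lemma}

\begin{proof}
Let $\Phi_*$ be the value of \eqref{game}, and recall that $\nabla\ell(0)^Td=g_k^Td$ for $d\in\calP_k$. Expanding $\nabla\ell$ at the origin gives
\[
\omega=\max_{u\in\calP_k}(g_k+rH_kz_*)^T(rz_*-u)+\calO(\Lambda r^2)
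=-\min_{u\in\calP_k}\Phi(u,z_*)+\calO(\Lambda r^2)=-\Phi_*+\calO(\Lambda r^2).
\]
Because $0$ and $\half y_*$ belong to $\calP_k$,
\[
g_k^Ty_*+\half r\,y_*^TH_ky_*=\Phi(y_*,\half y_*)+\half r\,\Phi(y_*,0)\le(1+\half r)\Phi_*\le-\omega+\calO(\Lambda r^2).
\]
The left-hand side, multiplied by $r$, equals $\ell(ry_*)-\ell(0)+\calO(\Lambda r^3)$.
\end{proof}

The first-order variant needs three preliminary results. The first provides the local diagonal metric. Its second case is close to the rounding argument of \cite{NRT}.

\begin{lemma}\label{lem:GT}
Let $\calV$ be a subspace of $\R^n$ and $H$ a symmetric matrix such that $|d^THe|\le\|d\|\,\|e\|$ for all $d,e\in\calV$. Then there is a probability vector $p$ such that
\[
|d^THe|\le4G\,\|d\|_p\|e\|_p\quad\mbox{for all } d,e\in\calV,
\]
where $G=1$ if $\calV=\R^n$, and $G=\nu$ otherwise.
\end{lemma}

\begin{proof}
If $\calV=\R^n$, Grothendieck's theorem in its factorization form \cite[Section~2]{Pisier} gives probability vectors $p'$ and $p''$ such that $|d^THe|\le K_G\|d\|_{p'}\|e\|_{p''}$ for all $d$ and $e$, where $K_G<2$. Take $p=\half(p'+p'')$.

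In general, let $d_1,\ldots,d_N\in\calV$ and $S=\max_i\sum_jd_{j,i}^2$. With independent standard Gaussian variables $\eta_j$, set $u=\sum_j\eta_jd_j$ and $v=\sum_j\eta_j\,{\rm sign}(d_j^THd_j)\,d_j$. If $S>0$, then $\E\exp(u_i^2/(4S))\le\sqrt2$, so Jensen's inequality gives $\E\|u\|^2\le4S\log(\sqrt2n)\le4\nu S$. The same holds for $v$. Hence
\[
\sum_j|d_j^THd_j|=\E[u^THv]\le4\nu S .
\]
The vectors with entries $\sum_j(4\nu d_{j,i}^2-|d_j^THd_j|)$, $i=1,\ldots,n$, therefore form a convex cone disjoint from the open negative orthant. Separating the two gives a probability vector $p$ such that $|d^THd|\le4\nu\|d\|_p^2$ on $\calV$. Polarization gives $|d^THe|\le2\nu(\|d\|_p^2+\|e\|_p^2)$, and we conclude by rescaling $d$ and $e$.
\end{proof}

The second result shows that the weights compete with any fixed diagonal matrix, at a logarithmic price. Sums over $t$ range from $0$ to $I-1$.

\begin{lemma}\label{lem:weights}
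For every realization of Algorithm~2.2, every $u\in\calP_k$ and every vector $b\ge0$,
\begin{equation}\label{regret}
\sum_th_t^T(y_t-u)\le\frac{Ir^2}2+15\|b\|_1\log_+\!\Big(\frac{7n\|b\|_1}{Ir^2}\Big)
+\sum_t\Big[(h_t-\hat h_t)^T(y_t-z_{t+1})-b^T\mu_t\Big].
\end{equation}
\end{lemma}

\begin{proof}
The optimality of $z_{t+1}$ and $y_t$ gives
\begin{align*}
2h_t^T(z_{t+1}-u)&\le\|u-z_t\|_{w_t}^2-\|u-z_{t+1}\|_{w_t}^2-\|z_{t+1}-z_t\|_{w_t}^2,\\
2\hat h_t^T(y_t-z_{t+1})&\le\|z_{t+1}-z_t\|_{w_t}^2-w_t^T\mu_t .
\end{align*}
Adding these inequalities, we obtain
\[
h_t^T(y_t-u)\le\half\|u-z_t\|_{w_t}^2-\half\|u-z_{t+1}\|_{w_t}^2+(h_t-\hat h_t)^T(y_t-z_{t+1})-\half w_t^T\mu_t .
\]
We have $0\le w_{t+1,i}-w_{t,i}\le w_{t,i}\mu_{t,i}/8$ and $\|u-z_{t+1}\|\le2$. The first two terms on the right thus sum to at most $\half Ir^2+\frac14\sum_tw_t^T\mu_t$. It remains to bound $\sum_t(b_i-w_{t,i}/4)\mu_{t,i}$ for each $i$.

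Only indices with $w_{t,i}<4b_i$ contribute positively. If there are any, they form an interval $\{0,\ldots,t_*\}$. Since $0\le\mu_{t,i}\le8$, we have $\mu_{t,i}\le15\log(w_{t+1,i}/w_{t,i})$ and $w_{t_*+1,i}\le4\sqrt3\,b_i\le7\|b\|_1$. The sum is therefore at most $15b_i\log_+(7\|b\|_1/w_{0,i})$. Summing over $i$ gives \eqref{regret}.
\end{proof}

The third result deals with the fact that relative noise changes its profile from one point to the next.

\begin{lemma}\label{lem:noise}
There is a positive probability vector $p'$, depending only on $x_k$, with the following property. The noise of a sample at $x_k+s$, $s\in r\calP_k$, can be written as $\zeta=\zeta'+\zeta''$ where, conditionally on all that precedes the sample,
\[
\E[\zeta']=0,\qquad\E\|\zeta'\|_{1/p'}^2=\calO(\sigma^2),\qquad\E\|\zeta''\|_1=\calO(r^2).
\]
\end{lemma}

\begin{proof}
Let $H=\nabla^2f(x_k)$ and write $g(x_k+s)=g_k+Hs+e$, where $\|e\|_1\le\half Mr^2$. Define $a_i^0=\sigma_i+\rho|g_{k,i}|$ and $a_i=a_i^0+\rho|(Hs)_i|$. Set $\zeta_i'=\zeta_ia_i/(a_i+\rho|e_i|)$, with $0/0=0$. By AS.6, $\E[\zeta']=0$, $\E[\zeta_i'^2]\le a_i^2$ and $\E|\zeta_i''|\le\rho|e_i|$.

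Let $p'$ be the mean of three probability vectors: the uniform one, the one given by Lemma~\ref{lem:GT} for $H/L$, and $a^0/\|a^0\|_1$ (replaced by the uniform one if $a^0=0$). Then $\|a^0\|_{1/p'}\le\sqrt3\,\|a^0\|_1=\calO(\sigma)$ and
\[
\|Hs\|_{1/p'}=\max_{\|u\|_{p'}\le1}u^THs\le4\sqrt3\,Lr .
\]
Hence $\|a\|_{1/p'}=\calO(\sigma)$.
\end{proof}

\begin{lemma}\label{lem:cw}
FADIC-CW satisfies \eqref{Tdescent} with $\kappa_T=\calO(1)$, provided that
\begin{equation}\label{Ik}
I_k\ge\max\left[\sqrt{\frac{\nu}{r_k}},\ \frac{\nu\sigma^2}{r_k^4}\right].
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ achieve the maximum in \eqref{omega}, and set $q_t=\nabla\ell(s_{t+1/2})$ and $R=\sum_tq_t^T(y_t-u)$.

We first reduce \eqref{Tdescent} to a bound on $R$. The point $s_{t+1/2}$ is the midpoint of $[s_t,s_{t+1}]$, and
\[
s_{t+1}-s_t=\alpha'(y_t-s_{t+1/2}),\quad\mbox{where}\quad\alpha'=\frac{\alpha}{1-\alpha/2}\in[\alpha,2\alpha].
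\]
The midpoint rule has error $\calO(\Lambda\alpha^3)$ on each segment. Hence
\[
\ell(\sT)-\ell(0)=\alpha'R+\alpha'\sum_tq_t^T(u-s_{t+1/2})+\calO(\Lambda r^3).
\]
Since $\bar s$ is the mean of the midpoints,
\[
\sum_tq_t^T(u-s_{t+1/2})=\sum_tq_t^T(u-\bar s)+\sum_t\big(q_t-\nabla\ell(\bar s)\big)^T(\bar s-s_{t+1/2}).
\]
The last sum is $\calO(\Lambda Ir^2)$ by AS.3. In the first sum on the right, expand $q_t$ around $\bar s$. The linear terms cancel, and AS.4 gives the value $-I\omega+\calO(\Lambda Ir^2)$. As $r\le\alpha'I\le2r$ and $\omega\ge0$, we obtain
\[
\ell(\sT)-\ell(0)+r\omega\le\alpha'R+\calO(\Lambda r^3).
\]
It therefore suffices to prove that
\begin{equation}\label{goal}
\E_k[R]\le\calO(\Lambda^2Ir^2).
\end{equation}

Let $\beta=Ir^2/\nu$, so that \eqref{Ik} gives
\begin{equation}\label{beta}
\alpha\le\beta,\qquad \sigma^2\le\beta r^2,\qquad\sigma\sqrt I\le Ir^2 .
\end{equation}
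Let $p$ be given by Lemma~\ref{lem:GT} for $\nabla^2\ell(0)/(\Lambda L)$ and $\calV=\R^n$, so that $G=1$. Since $s_{t+1/2}-\hat s_{t+1/2}=\half\alpha(y_t-z_t)$, AS.4 yields
\begin{equation}\label{curv}
\begin{aligned}
\big(q_t-\nabla\ell(\hat s_{t+1/2})\big)^T(y_t-z_{t+1})
&\le\half\alpha\,\nabla^2\ell(0)[y_t-z_t,\,y_t-z_{t+1}]+2\Lambda Mr\alpha\\
&\le\alpha G\Lambda L\,p^T\mu_t+2\Lambda Mr^2 .
\end{aligned}
\end{equation}
Let $\zeta_t$ and $\hat\zeta_t$ be the noises in $h_t$ and $\hat h_t$, split as in Lemma~\ref{lem:noise}. By Young's inequality,
\begin{equation}\label{young}
(\zeta_t-\hat\zeta_t)^T(y_t-z_{t+1})\le\beta\,p'^T\mu_t+\frac{\|\zeta_t'-\hat\zeta_t'\|_{1/p'}^2}{4\beta}+2\|\zeta_t''-\hat\zeta_t''\|_1 .
\end{equation}
The last two terms have expectation $\calO(r^2)$, by \eqref{beta}.

Now apply Lemma~\ref{lem:weights} with $b=\alpha G\Lambda L\,p+\beta p'$. Because $\alpha G\le\beta$, we have $\|b\|_1\le2\Lambda L\beta$. The logarithmic term in \eqref{regret} is thus at most
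\[
30\Lambda L\,\frac{Ir^2}{\nu}\log(14n\Lambda L)=\calO(\Lambda^2Ir^2).
\]
By \eqref{curv} and \eqref{young}, the last sum in \eqref{regret} has expectation at most $\calO(\Lambda Ir^2)$. Since \eqref{regret} holds for all points of $\calP_k$ simultaneously, it applies to the random point $u$. Therefore $\E_k[\sum_th_t^T(y_t-u)]\le\calO(\Lambda^2Ir^2)$. Finally,
\[
R\le\sum_th_t^T(y_t-u)-\sum_t\zeta_t^Ty_t+\Big\|\sum_t\zeta_t\Big\|_1 .
\]
The middle sum has zero mean, because $y_t$ is determined before $\zeta_t$ is drawn. Using $\|\cdot\|_1\le\|\cdot\|_{1/p'}$ and the orthogonality of martingale differences, the last term has expectation $\calO(\sigma\sqrt I+Ir^2)=\calO(Ir^2)$. This proves \eqref{goal}.
\end{proof}

\subsection{Telescoping sum and combined complexity}

Adding the effects of the two kinds of steps gives the main result.

\begin{theorem}\label{main}
Suppose that AS.0--AS.6 and \eqref{start} hold. Consider either FADIC-CW with \eqref{Ik}, or FADIC-LP with exact derivatives. Then, for all $K\ge1$,
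\begin{equation}\label{bound}
\sum_{k=0}^{K-1}r_k\,\E\big[\chi(\bar x_k)+|c(\bar x_k)|\big]\le4\big(f(x_0)-\flow\big)+\kappa\sum_{k=0}^{K-1}r_k^3,
\end{equation}
where $\kappa$ depends only on $\kappa_g$, $L$, $M$ and $\xi$.
\end{theorem}

\begin{proof}
Let $A_k=\ell_k(\sT)-\ell_k(0)+r_k\omega_k$. We have
\[
f(x_{k+1})-f(x_k)=\ell_k(\sT+\sN)-\ell_k(0)+\lambda_k^T(c_k-c_{k+1}).
\]
Using \eqref{feas}, \eqref{Neffect}, the first part of \eqref{measures} and $2\kappa_Nr_k\le\frac14$, we obtain
\[
f(x_{k+1})-f(x_k)\le A_k-\tfrac34r_k\omega_k+\calO(r_k\delta_k+\Lambda_kr_k^3).
\]
The second parts of \eqref{feas} and \eqref{measures} then give
\begin{equation}\label{onestep}
r_k\big(\chi(\bar x_k)+|c(\bar x_k)|\big)\le4\big(f(x_k)-f(x_{k+1})\big)+4A_k+\calO(r_k\delta_k+\Lambda_kr_k^3).
\end{equation}
By AS.6, Minkowski's inequality and \eqref{Ik}, $\E[\delta_k^2]^{1/2}\le(1+\kappa_g)\sigma/\sqrt{I_k}=\calO(r_k^2)$. For FADIC-LP, $\delta_k=0$. Lemma~\ref{lem:measures} now shows that $\E[\Lambda_k^2]=\calO(1)$, so Lemma~\ref{lem:lp} or~\ref{lem:cw} gives $\E[A_k]\le\calO(r_k^3)$. Take expectations in \eqref{onestep}, sum over $k$ and use AS.1.
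\end{proof}

\begin{corollary}\label{count}
Suppose that AS.0--AS.6 hold, that $0<\epsilon\le r_{\max}^2$ and that $|c(x_0)|\le\epsilon^{3/2}$. Run $K=\lceil\epsilon^{-3/2}\rceil$ iterations of FADIC-CW with $r_k=\sqrt\epsilon$ and the smallest $I_k$ satisfying \eqref{Ik}. If $\bar x$ is drawn uniformly from $\bar x_0,\ldots,\bar x_{K-1}$, then $\bar x\in\calX$ and
\begin{equation}\label{final}
\E\big[\chi(\bar x)+|c(\bar x)|\big]\le\big(4(f(x_0)-\flow)+\kappa\big)\,\epsilon .
\end{equation}
The run uses $K$ values of $c$, $K$ full Jacobians, and
\[
\calO\big(\sqrt\nu\,\epsilon^{-7/4}+\nu\sigma^2\epsilon^{-7/2}\big)
\]
gradient samples and products $J(x)^T\lambda$. With exact gradients and Hessians, $K$ iterations of FADIC-LP also give \eqref{final}.
\end{corollary}

\begin{proof}
Divide \eqref{bound} by $K\sqrt\epsilon\ge1/\epsilon$, and note that $I_k\le1+\sqrt\nu\,\epsilon^{-1/4}+\nu\sigma^2\epsilon^{-2}$.
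\end{proof}

The constant in \eqref{final} is removed by rescaling $\epsilon$, which does not change the orders. The values of $r_k$ and $I_k$ in the corollary involve no Lipschitz constant. One may also avoid fixing $\epsilon$ by taking $r_k=r_0(k+1)^{-1/3}$. Up to logarithms, the weighted average in \eqref{bound} then decreases like $N^{-4/7}$ after $N$ exact gradients, and like $N^{-2/7}$ after $N$ noisy ones.

\subsection{Other polyhedral norms}

With exact gradients, smoothness is only needed along $\calX$.

\begin{theorem}\label{poly}
Let $\calV$ be the span of $\calX-\calX$. Suppose that gradients are exact, that AS.0, AS.1, AS.5 and \eqref{start} hold, and that AS.2--AS.4 hold for $d,e\in\calV$. Then FADIC-CW with $I_k\ge\nu/\sqrt{r_k}$ satisfies \eqref{bound}.

In particular, let $B\in\R^{n\times n_0}$ have full column rank. Let $\varphi:\R^{n_0}\to\R$ be twice continuously differentiable and bounded below, and let it satisfy AS.3 and AS.4 in the norm $\|Bx\|$. Then a point at which $\nabla\varphi$ has dual norm at most $\epsilon\in(0,1]$ is found with $\calO(\nu\,\epsilon^{-7/4})$ exact gradients. The constant depends only on $L$, $M$ and $\varphi(x_0)-\inf\varphi$.
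\end{theorem}

\begin{proof}
We have $\delta_k=0$, and Lemma~\ref{lem:noise} and \eqref{young} are not needed. Every other estimate applies derivatives only to directions in $\calV$. In \eqref{curv}, use Lemma~\ref{lem:GT} on $\calV$, with $G\le\nu$. The only property of $I_k$ used afterwards is $\alpha G\le\beta$, which follows from $I_k\ge\nu/\sqrt{r_k}$. This proves \eqref{bound}.

For the second statement, take $m=0$, $\calX={\rm range}(B)$ and $f(v)=\varphi(B^\dagger v)$. Then $\chi(Bx)$ is the dual norm of $\nabla\varphi(x)$. Argue as in Corollary~\ref{count}, and select the best $\bar x_k$ at the cost of one more gradient per iteration.
\end{proof}

Similarly, taking $\calX={\rm range}(B)\cap[-1,1]^n$ bounds the Frank--Wolfe gap on the polytope $\{x\mid\|Bx\|\le1\}$, since this gap is at most $2\chi$. In the original variables the metric is $B^T{\rm diag}(w_t)B$. Component-wise weights on slack variables thus give an affine-invariant method with a full preconditioning matrix.

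\section{Lower bounds}\label{sec4}

In this section $\calX=\R^n$, $m=0$ and gradients are exact. Hence $\chi=\|g\|_1$, and AS.2 is not needed for our upper bounds. We first check that the maximum norm is no easier than the Euclidean one.

\begin{lemma}\label{transfer}
For every $n_0$ there are $n=\calO(n_0^2)$ and $U\in\R^{n_0\times n}$ with the following property. If the gradient and Hessian of $\varphi:\R^{n_0}\to\R$ have Euclidean Lipschitz constants $L$ and $M$, then $f(x)=\varphi(Ux)$ satisfies AS.3 and AS.4, and $\|\nabla\varphi(Ux)\|_2\le\sqrt3\,\chi(x)$.
\end{lemma}

\begin{proof}
There is a list of $n=\calO(n_0^2)$ vectors in $\{-1,1\}^{n_0}$ such that a uniformly drawn member $\eta$ has unbiased and four-wise independent entries \cite{ABI}. Let these vectors, divided by $n$, be the columns of $U$. Then $\|U^Tv\|_1=\E|\eta^Tv|$, $\E(\eta^Tv)^2=\|v\|_2^2$ and $\E(\eta^Tv)^4\le3\|v\|_2^4$. H\"older's inequality gives $\|v\|_2/\sqrt3\le\|U^Tv\|_1\le\|v\|_2$. By duality, $\|Ud\|_2\le\|d\|$. The chain rule gives the conclusion.
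\end{proof}

Euclidean lower bounds in dimension polynomial in $1/\epsilon$ therefore carry over, with $\nu=\calO(\log(1/\epsilon))$. The exponent $3/2$ of FADIC-LP is that of the lower bound for second-order methods \cite{LB1}. Any improvement of the exponent $7/4$ would also improve it for unconstrained Euclidean problems, for which we refer to the lower bounds in \cite{LB2,Zhou}.

We next show that scalar stepsizes and momentum cannot replace the weights. Without constraints, the following result covers steepest descent, AdaGrad-norm, conjugate gradients and the Euclidean accelerated methods whose steps combine past gradients.

\begin{theorem}\label{span}
For every integer $t\ge1$, there are $n\le36t^4$ and a convex quadratic $f$ on $\R^n$, with $L=1$, $M=0$ and $f(0)-\min f\le\half$, with the following property. Every sequence such that $x_0=0$ and $x_{j+1}\in{\rm span}\{g(x_0),\ldots,g(x_j)\}$ satisfies $\chi(x_j)\ge1/46$ for all $j\le t$.
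\end{theorem}

\begin{proof}
Let $a=1/(8t)$, $\theta_0=a/t^3$ and $\theta_l=a\cos^2((2l-1)\pi/(8t))$ for $l=1,\ldots,2t$. Define $f(x)=\half\sum_iD_i(x_i-1)^2$, where the list $(D_i)$ contains $4t^4$ copies of $\theta_0$ and $\lceil a/\theta_l\rceil\le16t^2$ copies of each $\theta_l$, $l\ge1$. The copies of $\theta_0$ sum to $\half$, and those of each other $\theta_l$ sum to a number in $[a,2a]$. Hence $\sum_iD_i\le1$, which gives the stated constants, and $n\le36t^4$.

For $j\le t$, induction gives $\chi(x_j)=\sum_iD_i|Q(D_i)|$ for a polynomial $Q$ of degree at most $t$ with $Q(0)=1$. If $|Q(\theta_0)|\ge\half$, then $\chi(x_j)\ge\frac14$. Otherwise, Markov's inequality $\max_{[0,a]}|Q'|\le(2t^2/a)\max_{[0,a]}|Q|$ implies that $\max_{[0,a]}|Q|\ge t/4$. The points $\theta_1,\ldots,\theta_{2t}$ are the Chebyshev nodes of $[0,a]$, so $\max_{[0,a]}|Q|\le\sqrt2\max_{l\ge1}|Q(\theta_l)|$ by the Ehlich--Zeller inequality \cite{EZ}. Thus $\chi(x_j)\ge at/(4\sqrt2)>1/46$.
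\end{proof}

On these functions, FADIC-CW reaches any fixed accuracy with $\calO(\sqrt{\log n})$ gradients.

\section{Conclusions and perspectives}\label{sec5}

Under AS.0--AS.6 and from a nearly feasible point, a component-wise OFFO method reduces the linear programming measure \eqref{chi} with the exponents $7/4$ and $7/2$ known for unconstrained Euclidean problems. The dimension enters only through a logarithm, although smoothness is assumed in the maximum norm alone and no global diagonal metric need exist. The weights thus improve on the order $\epsilon^{-2}$ of linear programming steps, and they avoid the polynomial dependence on $n$ of methods with scalar stepsizes.

The analysis has limits. It concerns $\chi$, and we do not claim the same orders for the norm of the projected gradient when inequalities are present. It requires nondegenerate nonlinear constraints, and $I_k$ depends on a bound on the noise level. We have performed no numerical experiments. It remains open whether the factor $\sqrt{\log n}$ is necessary, and whether $r_k$ and $I_k$ can be chosen adaptively. The noncommutative form of Grothendieck's theorem \cite{Pisier} suggests that a similar result may hold for matrix variables in the spectral norm.

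\end{document}
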